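\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\gen}{\mathcal{L}}

\title{\textbf{Recruitment Times Identify a Hidden Population\\ on an Arbitrary Network}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Respondent-driven sampling (RDS) reaches a hidden population through chains of peer referral. Its estimators rely on a model for the social network, or on the assumption that reported degrees explain who is sampled. We show that such assumptions are unnecessary for consistency once recruitment times are recorded. Recruitment may be any time-homogeneous Markov process driven by pairwise meetings, on any weighted network, with any dependence on the outcome and on unobserved characteristics. If each person's total contact rate is at most $\Lambda$, one explicit weighting of the participants by their arrival times estimates the size of the reachable population and its prevalence. The weighting is consistent unless a nonvanishing fraction of the population takes unboundedly long to reach. On networks without bottlenecks, a single seed and a vanishing sampling fraction suffice. When the unreached fraction decays like $e^{-at}$ with $a<\Lambda$, the minimax error is of order exactly $(\log N)^{-a/\Lambda}$, and the weighting attains it. Finally, we determine how far the bound on contact rates can be relaxed. If people with rates above $r$ contribute at most $\exp(-e^{\varphi(r)})$ to the mean contact rate, then uniformly consistent estimation from times and outcomes is possible if and only if $\int^\infty\varphi(r)r^{-2}dr=\infty$.
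\end{abstract}

\section{Introduction}

Many populations at high risk of HIV have no sampling frame. Respondent-driven sampling (RDS) \citep{Heck} surveys them by asking each participant to bring in others, beginning with a few seeds. The aim is to learn the size $N$ of the population and the prevalence $H$ of some trait. The difficulty is that a person's chance of being sampled depends on a network, and on referral habits, that the investigator never sees.

The usual response is to weight participants by a function of their reported degree \citep{VH}. Aronow and Crawford \citep{AC} isolated the conditions that justify this. Sampling must be \emph{ignorable}, meaning unrelated to the trait given the degree, and the sampling probability of each degree must be known up to scale. Estimators of $N$ use further structure: successive sampling proportional to degree \citep{HGM}, an Erd\H{o}s--R\'enyi network with a common rate on all edges \citep{CWH}, or a configuration network together with reports identifying the participants' contacts \citep{Khan}.

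Berchenko, Rosenblatt and Frost \citep{BRF} proposed a different source of information. Recruitment slows down as a group is depleted, so the \emph{times} of recruitment reveal the size of the group. They proved consistency and asymptotic normality in a counting-process model, and thereby dispensed with known sampling probabilities. Their model still has complete mixing and boundedly many observed classes, within which everyone is equally easy to recruit. The recent detection boundaries of Berchenko \citep{B26} likewise concern homogeneous depletion with finitely many nuisance parameters.

This leaves a basic question. Is the information really in the times, or is it supplied by the parametric model? On an unknown network a slowdown might mean that the population is running out, or only that the neighborhood of the seeds is. Infected people might be recruited faster or slower for reasons that no questionnaire records.

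We show that the information is in the times. After one change of variable, the mean recruitment curve of \emph{every} network with bounded contact rates is described by a power series with nonnegative coefficients. A short stretch of this curve determines its limit, and the limit can be estimated without learning the network. To our knowledge this is the first consistent RDS estimator that requires neither ignorability nor a network model. We also find the optimal rate of convergence, and the exact condition on highly connected people under which consistency survives.

Section~\ref{sec:results} presents the model, the estimator and the theorems. Section~\ref{sec:discussion} discusses their scope. Detailed proofs are in the Appendix.

\section{Results}\label{sec:results}

\subsection{Problem Setup}

A \emph{recruitment system} is specified as follows.
\begin{description}
\item[(M1)] There are $N$ people, with $N$ unknown. Person $i$ has a fixed trait $Y_i\in[0,1]$. We write $S=\sum_iY_i$ and $H=S/N$.
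\item[(M2)] Each person has a state in a finite set of arbitrary size. Some states are called \emph{enrolled}, and an enrolled person stays enrolled. The initial states are arbitrary and fixed. Person $i$ enrolls at time $T_i\in[0,\infty]$, with $T_i=0$ for seeds, and $n_t=\#\{i:T_i\le t\}$.
\item[(M3)] Each unordered pair $\{i,j\}$ meets at the times of an independent Poisson process of rate $r_{ij}\ge0$. We allow $i=j$, for changes that involve one person. At a meeting, the states of $i$ and $j$ are updated by a Markov kernel $Q_{ij}$ that reads only their two current states.
\item[(M4)] The contact rates $\Lambda_i=\sum_jr_{ij}$ are at most $\Lambda$.
\end{description}
The data are the pairs $(T_i,Y_i)$ with $T_i\le\tau$, without identities, where $\tau>0$ is fixed. The states, rates and kernels are unknown.

The kernels may differ from pair to pair and may depend on the traits. The setup therefore allows homophily, clustering, preferential referral and refusals. The states can record unused coupons, loss of interest, or successive stages of a delay before the interview. The model of \citep{BRF}, with Markovian retirement of recruiters, is the case in which distinct people meet at rate $\beta_{\max}/N$ and an active participant enrolls a person of degree $k$ with probability $\beta_k/\beta_{\max}$.

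With refusals or limited coupons, some people may never enroll. In general our targets are thus the expected totals of a survey that is never stopped,
\[
N^*=\sum_i\Prob(T_i<\infty),\qquad S^*=\sum_iY_i\Prob(T_i<\infty).
\]
When everyone is eventually reached, as in Theorems~\ref{thm:seed}--\ref{thm:hubs}, these equal $N$ and $S$. The expected number still to come at time $t$ is $U(t)=\sum_i\Prob(t<T_i<\infty)$.

\paragraph{Relation to other domains.}
Expansions in powers of $1-e^{-t}$ go back to the Wild sum of kinetic theory \citep{Wild,McKean}. They have also been used to extrapolate final coverage in specified models of random sequential adsorption \citep{DWJ}. Lemma~\ref{lem:mix} adapts this device to enrollment times on an unknown network.

Extrapolating a discovery curve is the subject of the unseen species problem \citep{GT,OSW,WY}, from which we take the pairing of polynomial estimators with moment-matching lower bounds. That literature, including its recent extension to set-valued observations \citep{Erik}, uses independent draws and counts of repeated sightings. Here each person is seen once, and the sightings cause one another. For independent removals with unequal rates, the complete monotonicity of the mean intensity is known in software reliability \citep{Miller}. Referral destroys that property.

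The integral in Theorem~\ref{thm:hubs} is of the kind found by Levinson and Beurling in the theory of quasi-analytic functions \citep[Ch.~VII]{Koosis}. Our proof follows their idea of approximation in shrinking neighborhoods, and uses Ingham's construction \citep{Ingham} for the converse.

\paragraph{Short summary of the main results.}
\begin{enumerate}
\item One linear estimator has explicit bias and variance bounds on every recruitment system (Theorem~\ref{thm:main}).
\item Without bottlenecks, it is consistent from one seed and $o(N)$ interviews (Theorem~\ref{thm:seed}).
\item Its rate is minimax optimal, even among estimators that see who recruited whom (Theorem~\ref{thm:minimax}).
\item For unbounded contact rates, an integral test decides whether consistent estimation is possible (Theorem~\ref{thm:hubs}).
\end{enumerate}

\subsection{The Estimator}

Put $z(t)=1-e^{-\Lambda t}$, so that the end of the survey corresponds to $\rho=z(\tau)$ and infinite time corresponds to $z=1$. The first lemma is the structural fact behind the method. It says that $T_i$ plus an independent exponential variable of rate $\Lambda$ is distributed as the maximum of a random number of such variables.

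\begin{Lemma}\label{lem:mix}
Under (M1--4), for each $i$ there are $\pi_{i,k}\ge0$ with $\sum_{k\ge1}\pi_{i,k}=\Prob(T_i<\infty)$ such that
\begin{equation}\label{eq:mix}
\E\big(1-e^{-\Lambda(t-T_i)}\big)_+=\sum_{k\ge1}\pi_{i,k}\,z(t)^k\qquad(t\ge0).
\end{equation}
Moreover, $\sum_{k>L}\pi_{i,k}\le4\,\Prob(\Lambda^{-1}\log L<T_i<\infty)$ for every integer $L\ge1$.
\end{Lemma}

The second lemma lets one survey stand in for its expectation.

\begin{Lemma}\label{lem:var}
Under (M1--4), let $\psi_i:[0,\infty]\to[0,1]$ be measurable and vanish on $(t,\infty]$. Then $\Var\sum_i\psi_i(T_i)\le3Ne^{2\Lambda t}$.
\end{Lemma}

We extrapolate the empirical version of Eq.(\ref{eq:mix}) to $z=1$ by a polynomial of degree $L\ge1$. For $j=0,\dots,L$, define $t_j\in[0,\tau]$ by $z(t_j)=z_j=j\rho/L$, and put
\[
w_j=\prod_{l\ne j}\frac{1-z_l}{z_j-z_l},\qquad
g_L(t)=\sum_{j=0}^Lw_j\big(1-e^{-\Lambda(t_j-t)}\big)_+ .
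\]
A participant who arrives at time $t$ receives the weight $g_L(t)$:
\begin{equation}\label{eq:est}
\widehat N=\sum_{i:T_i\le\tau}g_L(T_i),\qquad \widehat S=\sum_{i:T_i\le\tau}Y_i\,g_L(T_i).
\end{equation}
Let $\widehat H$ be $\widehat S/\widehat N$ truncated to $[0,1]$, and let it be $0$ if $\widehat N\le0$. Checking each case gives
\begin{equation}\label{eq:ratio}
N|\widehat H-H|\le|\widehat S-S|+|\widehat N-N|.
\end{equation}
For a preassigned number $v$, such as a planned sample size, our default degree is
\[
L(v)=\max\Big\{1,\Big\lfloor\frac{\log v}{4\log(2e/\rho)}\Big\rfloor\Big\}.
\]

\begin{Theorem}[Consistency on Every Network]\label{thm:main}
Under (M1--4), for every $L\ge1$,
\[
0\le S^*-\E\widehat S\le4\,U(\Lambda^{-1}\log L),\qquad
\sqrt{\Var\widehat S}\le\sqrt{3N}\,e^{\Lambda\tau}(2e/\rho)^L,
\]
and the same bounds hold for $\widehat N$ and $N^*$. In particular, consider any sequence of systems with a common $\Lambda$ and
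\begin{equation}\label{eq:tight}
\lim_{t\to\infty}\limsup_{N\to\infty}U(t)/N=0 .
\end{equation}
If $L=L(v)$ with $v\to\infty$ and $v=O(N)$, then $(\widehat N-N^*)/N$ and $(\widehat S-S^*)/N$ tend to zero in mean square.
\end{Theorem}

\begin{proof}
Extrapolation sends $z^k$ to $1$ when $k\le L$, and to a number in $[0,1]$ otherwise. Lemma~\ref{lem:mix} then gives the bias and Lemma~\ref{lem:var} the variance; see \S\ref{app:upper}.
\end{proof}

\begin{Remark}
Some condition like Eq.(\ref{eq:tight}) is unavoidable, since people with arbitrarily small enrollment rates cannot be detected \citep{Link}. A lower confidence bound needs no such condition. The bias has a fixed sign, so Chebyshev's inequality shows that $\widehat N\le N+\sqrt{3N/\varepsilon}\,e^{\Lambda\tau}(2e/\rho)^L$ with probability at least $1-\varepsilon$, and this can be solved for $N$.
\end{Remark}

\begin{Remark}
Consistency does not require knowing $\Lambda$. The theorem applies with any upper bound, and the choice $\sqrt{\log\log v}$ sends both error terms, divided by $N$, to zero.
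\end{Remark}

\subsection{Asymptotic Analysis}

\subsubsection{Technical preliminaries}

Each of the following conditions is assumed only where it is named.
\begin{description}
\item[(T1)] There is at least one seed, and $n_t$ always jumps at rate at least $a\,n_t(N-n_t)/(N-1)$, where $a>0$.
\item[(T2)] $v/2\le N\le v$, and $\E(N-n_t)\le ANe^{-at}$ for all $t\ge0$, where $A\ge1$ and $0<a<\Lambda$.
\item[(T3)] For a continuous, strictly increasing and unbounded $\varphi:[\Lambda,\infty)\to[0,\infty)$,
\[
\frac1N\sum_i\Lambda_i\,1\{\Lambda_i>r\}\le\exp(-e^{\varphi(r)})\qquad\text{for all }r\ge\Lambda .
\]
\end{description}

Condition (T1) excludes bottlenecks. Suppose that coupons are unlimited and that a participant enrolls a non-participant with probability at least $q$ at each meeting. If the Laplacian of $(r_{ij})$ has spectral gap $\lambda_2$, every set of $n$ people has boundary rate at least $\lambda_2n(N-n)/N$, so (T1) holds with $a=q\lambda_2(N-1)/N$.

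Alternatively, suppose that everyone receives at least two coupons, and that each coupon holder recruits each non-participant at rate at least $b/N$. At most half the participants can have used all their coupons, so (T1) holds with $a=b/4$. All other features of the rates remain arbitrary.

\begin{Lemma}\label{lem:growth}
If (T1) holds and $n_0\ge2$, then $\E(N-n_t)\le(N-1)\min\big\{1,\frac{N-1}{n_0-1}e^{-at}\big\}$.
\end{Lemma}

\begin{proof}
The decreasing function $h(n)=(N-n)/(n-1)$ satisfies $h(n)-h(n+1)=(N-1)/(n(n-1))$. Hence (T1) gives $\frac{d}{dt}\E h(n_t)\le-a\,\E h(n_t)$. Finally, $N-n_t\le(N-1)\min\{1,h(n_t)\}$.
\end{proof}

Our lower bounds use a simple building block. A \emph{community} $\mathcal K(m,M,r)$ has $m+1$ people, of whom $M\ge2$ are seeds. Each pair meets at rate $r/m$, and a participant enrolls every non-participant they meet. This is the one-class model of \citep{BRF}, and each member has contact rate $r$. For $a\le r$, Lemma~\ref{lem:growth} and the inequality $\min\{1,u\}\le u^{a/r}$ give
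\begin{equation}\label{eq:comm}
\E(m+1-n_t)\le m\Big(\frac m{M-1}\Big)^{a/r}e^{-at}.
\end{equation}

\subsubsection{Rates of convergence}

\begin{Theorem}[One Seed and a Vanishing Sampling Fraction]\label{thm:seed}
Assume (M1--4) and (T1), and fix $2\le n\le N$. Restart the clock when the sample size first reaches $n$, treat all current participants as seeds, and observe for a further time $\tau$. With $L=L(n)$,
\[
\E\Big|\frac{\widehat N}N-1\Big|+\E|\widehat H-H|\le C\,\frac Nn\,(\log n)^{-a/\Lambda},
\]
where $C$ depends only on $\Lambda\tau$ and $a/\Lambda$.
\end{Theorem}

\begin{proof}
Condition on the configuration at the restart and use the strong Markov property. By Lemma~\ref{lem:growth}, everyone is eventually reached and $U(t)\le2N^2e^{-at}/n$. Theorem~\ref{thm:main} gives bias at most $8N^2L^{-a/\Lambda}/n$ and standard deviation $O(N^{1/2}n^{1/4})$. Divide by $N$ and use Eq.(\ref{eq:ratio}).
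\end{proof}

If there are at most $n$ seeds and enrollment is only by referral, the expected number of interviews is at most $ne^{\Lambda\tau}$. Thus $n\approx N(\log N)^{-c}$ suffices for any $0<c<a/\Lambda$, wherever the seeds are placed.

\begin{Theorem}[The Minimax Rate]\label{thm:minimax}
Let $\alpha=a/\Lambda\in(0,1)$, and take the loss to be either $|\widehat N/N-1|$ or $|\widehat H-H|$. There are positive $c,C,v_0$, depending only on $\Lambda\tau$ and $\alpha$, such that the following hold for $v\ge v_0$ and all $A\ge1$.
\begin{enumerate}
\item[(a)] The minimax risk over systems satisfying (M1--4) and (T2) lies between
\[
c\min\{1,A(\log v)^{-\alpha}\}\quad\text{and}\quad C\min\{1,A(\log v)^{-\alpha}\}.
\]
\item[(b)] Over those systems in (a) that are disjoint unions of isolated seeds and communities with $r=\Lambda$, the minimax risk is still at least $c\min\{1,A(\log v)^{-2\alpha}\}$.
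\end{enumerate}
Both lower bounds remain valid if each participant's recruiter is observed. In (b), each participant's community may also be observed.
\end{Theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:main} with $L=L(v)$ and Eq.(\ref{eq:ratio}), or from a constant estimator when the minimum is $1$. The lower bounds are proved in \S\ref{app:lower}.
\end{proof}

The hard systems for (a) contain people who join only after word has reached them from many others. Part (b) shows that a logarithmic rate is already forced by ordinary referral within separate communities.

\subsubsection{Unbounded contact rates}

\begin{Theorem}[When Recruitment Times Identify the Population]\label{thm:hubs}
Fix $\tau,\Lambda,a,A$ and $\varphi$. Consider all systems satisfying (M1--3), (T2) and (T3), and all estimators based on the times and traits observed in $[0,\tau]$. For either loss in Theorem~\ref{thm:minimax}, the minimax risk tends to zero as $v\to\infty$ if and only if
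\begin{equation}\label{eq:test}
\int_\Lambda^\infty\frac{\varphi(r)}{r^2}\,dr=\infty .
\end{equation}
\end{Theorem}

\begin{proof}
Sufficiency is proved in \S\ref{app:suff} and necessity in \S\ref{app:nec}.
\end{proof}

For example, $\varphi(r)\sim r/\log r$ permits consistent estimation, while $\varphi(r)\sim r/\log^2r$ does not. The criterion does not depend on the length of the survey.

\section{Discussion}\label{sec:discussion}

The proposal of \citep{BRF} works well beyond the model in which it was made. Degree classes, complete mixing and ignorability are not needed for identification. Their role is to provide precision: the error is of order $N^{-1/2}$ in that model, and a negative power of $\log N$ in ours. Our results concern what the data can determine. We report no simulations, and we do not expect Eq.(\ref{eq:est}) to be accurate with a few hundred participants.

Two assumptions remain. One is the control of highly connected people, whose exact extent is given by Theorem~\ref{thm:hubs}. The other is that the rules of recruitment do not change with calendar time. A known common change of speed can be absorbed into the clock, but an unknown one cannot.

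To see this, let people enroll independently. One population has $v$ uninfected people with rate $1$ and $v$ infected people with rate $2$. Another has $v/2$ uninfected and $v/2$ infected people with rate $1$, and $v/4$ infected people with rate $2$. The mean counts follow the curve $v(1-u,1-u^2)$ in both, with $u=e^{-t}$ in the first and $u=(1+e^{-t})/2$ in the second. Yet the prevalences are $1/2$ and $3/5$.

\subsection{Future Research}

For ordinary referral without hidden states, Theorem~\ref{thm:minimax} places the optimal exponent between $a/\Lambda$ and $2a/\Lambda$, and we do not know its value. The negative half of Theorem~\ref{thm:hubs} concerns times and traits only, so the referral forest might allow heavier tails. Finally, our lower bounds do not give the statistician truthful degrees. It would be useful to know how much these improve the rate when referral preferences are arbitrary.

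\section{Appendix}

Let $X_t$ be the configuration of all states. It is a finite Markov chain with generator $\gen f=\sum_er_e(Q_ef-f)$, where $e$ ranges over the pairs in (M3).

\subsection{Proofs of Lemmas~\ref{lem:mix} and \ref{lem:var} and Theorem~\ref{thm:main}}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:mix}]
For a seed, take $\pi_{i,1}=1$. Suppose that $i$ is not a seed.

Let $\mathcal C_m$ consist of finite sums of nonnegative functions, each depending on the states of at most $m$ people. If $f\ge0$ depends on a set $B$ of at most $m$ people, then
\[
(\gen+m\Lambda)f=\sum_{e\cap B\ne\emptyset}r_eQ_ef+\Big(m\Lambda-\sum_{e\cap B\ne\emptyset}r_e\Big)f .
\]
The last coefficient is nonnegative by (M4), and $Q_ef$ depends only on $B\cup e$. Thus $\gen+m\Lambda$ maps $\mathcal C_m$ into $\mathcal C_{m+1}$.

For $f\in\mathcal C_m$ and $z=z(t)$, put $G_{f,m}(z)=(1-z)^{-m}\E f(X_t)$. Since $dt/dz=1/(\Lambda(1-z))$,
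\[
G_{f,m}'=G_{(m+\gen/\Lambda)f,\;m+1}.
\]
By induction all derivatives of $G_{f,m}$ are nonnegative on $[0,1)$. By Bernstein's theorem \citep[Ch.~IV]{Widder}, such a function equals its Taylor series at $0$ throughout $[0,1)$.

Let $f$ indicate that $i$ is enrolled. Enrollment is irreversible, so $Q_ef\ge f$ and $\gen f\in\mathcal C_2$. The density of $T_i$ on $(0,\infty)$ is $\E\gen f(X_t)=(1-z)^2G_{\gen f,2}(z)$. The density of $Z=z(T_i)$ on $(0,1)$ can therefore be written as
\begin{equation}\label{eq:beta}
\sum_{k\ge2}\pi_{i,k}\,k(k-1)u^{k-2}(1-u),\qquad \pi_{i,k}\ge0 .
\end{equation}
The function multiplying $\pi_{i,k}$ is the density of the second largest of $k$ independent uniform variables. Hence $\sum_k\pi_{i,k}=\Prob(T_i<\infty)$, with $\pi_{i,1}=0$. Eq.(\ref{eq:mix}) follows from
\[
1-e^{-\Lambda(t-T_i)}=\frac{z-Z}{1-Z},\qquad\int_0^z(z-u)k(k-1)u^{k-2}du=z^k .
\]

For $k>L$, the second largest of $k$ uniform variables exceeds $1-1/L$ with probability at least
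\[
\Prob\{\mathrm{Bin}(L+1,1/L)\ge2\}=1-2(1-1/L)^L\ge1-2/e>1/4 .
\]
Since $z(\Lambda^{-1}\log L)=1-1/L$, Eq.(\ref{eq:beta}) gives the last assertion.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
Give each meeting an independent uniform mark that implements its kernel. Then $W=\sum_i\psi_i(T_i)$ is a bounded function of a Poisson process of marked meetings in $[0,t]$, with intensity measure $\mu$, say. The Poincar\'e inequality \citep[Ch.~18]{LP} states that $\Var W\le\int\E(D_xW)^2\mu(dx)$, where $D_xW$ is the change caused by adding the point $x$.

A meeting added at time $s$ can affect only its members and those reached from them by chains of meetings at increasing later times. When this set has $k$ members, it gains one at rate at most $k\Lambda$. It is therefore dominated in size by a Yule process started from two individuals. After time $u$ that process has mean $2e^{\Lambda u}$ and second moment at most $6e^{2\Lambda u}$. The total meeting rate is at most $N\Lambda$, so
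\[
\Var W\le N\Lambda\int_0^t6e^{2\Lambda(t-s)}ds\le3Ne^{2\Lambda t}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:mix}, $\E\widehat S=\sum_iY_i\sum_k\pi_{i,k}b_k$, where $b_k=\sum_jw_jz_j^k$ is the value at $1$ of the polynomial interpolating $z^k$ at $z_0,\dots,z_L$. For $k\le L$ we have $b_k=1$.

Let $h_d$ be the sum of all monomials of degree $d$ in its arguments. For $k>L$, the divided difference of $z^k$ at $z_0,\dots,z_L,1$ is $h_{k-L-1}(z_0,\dots,z_L,1)$. Newton's remainder formula gives
\[
1-b_k=\prod_{j=0}^L(1-z_j)\sum_{d=0}^{k-L-1}h_d(z_0,\dots,z_L).
\]
This lies in $[0,1]$, because the sum over all $d\ge0$ is $\prod_j(1-z_j)^{-1}$. Thus $0\le S^*-\E\widehat S\le\sum_i\sum_{k>L}\pi_{i,k}$, and Lemma~\ref{lem:mix} bounds the right side as required.

Next,
\[
\sum_j|w_j|\le\sum_j\frac{(L/\rho)^L}{j!(L-j)!}=\frac{(2L/\rho)^L}{L!}\le(2e/\rho)^L .
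\]
Apply Lemma~\ref{lem:var} at each $t_j$ and use the triangle inequality for standard deviations. The bounds for $\widehat N$ are the case $Y_i\equiv1$. For the last assertion, note that $L(v)\to\infty$ and $(2e/\rho)^{L(v)}=O(v^{1/4})$.
\end{proof}

\subsection{The lower bounds in Theorem~\ref{thm:minimax}}\label{app:lower}

We use the method of two priors \citep[Ch.~2]{Tsy}. Suppose that two priors on systems give data distributions within total variation $1/2$. Suppose also that, with probability $1-o(1)$, they give admissible systems whose targets lie in two respective sets at distance $\Delta$. Then the minimax absolute error is at least $(1/8-o(1))\Delta$. Indeed, choosing the set nearer to an estimate is a test, and the two error probabilities of any test sum to at least $1/2$. We apply this to the targets $N/v$ and $H$.

\paragraph{Part (a).}
Take $v$ people, with each pair of distinct people meeting at rate $\Lambda/v$. Of these, $b=\lfloor\delta v\rfloor$ are \emph{reluctant} and have trait $1$, where $\delta\le(1-\alpha)/2$. The rest are seeds with trait $0$. The state of person $i$ includes a set $W_i$, initially $\{i\}$. At a meeting both sets are replaced by their union. Put
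\[
K=1+\Big\lceil\frac{2\log v}{\log(1/\rho)}\Big\rceil,\qquad\sigma_i=\inf\{t:|W_i(t)|\ge K\}.
\]
A reluctant person $i$ enrolls at their first meeting with a seed after $\sigma_i$.

By time reversal of the meetings, $|W_i(t)|$ has the distribution at time $t$ of a pure birth process started from $1$, with rates $\Lambda k(v-k)/v$. Since $W_i$ increases, $\sigma_i$ is distributed as the time at which that process reaches $K$. Comparison with a Yule process gives $\Prob(\sigma_i\le\tau)\le\rho^{K-1}\le v^{-2}$. Also, $T_i-\sigma_i$ is exponential with rate $\Lambda(v-b)/v$ and independent of $\sigma_i$. Hence, for large $v$,
\[
\E e^{aT_i}=\Big(1-\frac{\alpha v}{v-b}\Big)^{-1}\prod_{k=1}^{K-1}\Big(1-\frac{\alpha v}{k(v-k)}\Big)^{-1}\le CK^{\alpha v/(v-K)}\le C_0K^\alpha .
\]
By Markov's inequality, (T2) holds for $\delta=\min\{(1-\alpha)/2,\;A/(C_0K^\alpha)\}$.

With probability at least $1-1/v$, no reluctant person enrolls by time $\tau$. The data then agree with those of the admissible system consisting of the $v-b$ seeds alone. Both targets differ by $b/v$ between the two systems, which proves (a).

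\paragraph{Part (b).}
We match moments as in \citep{WY}. Community sizes are integers, so we need a discrete polynomial inequality.

\begin{Lemma}\label{lem:grid}
Let $D\ge1$ be an integer and $m_1=64D$. Every real polynomial $P$ of degree at most $D$ satisfies $|P(0)|\le2\max|P(m_1/m)|$, the maximum being over integers $m_1\le m\le m_1^3$.
\end{Lemma}

\begin{proof}
We use two classical facts \citep{BE}. A polynomial of degree at most $d$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2|y|)^d$ at real $|y|\ge1$ (Chebyshev), and its derivative is bounded by $d/\sqrt{1-y^2}$ at $|y|<1$ (Bernstein).

Assume $P\ne0$. Let $G(s)=P(s^2)(1-s^2)^{7D}$, with maximum modulus $\|G\|$ on $[-1,1]$. On $[0,1/4]$ we have $|P|\le(4/3)^{7D}\|G\|$, so on $[0,1]$ we have $|P|\le14^D(4/3)^{7D}\|G\|$. For $1/2\le s^2\le1$ this gives $|G(s)|\le\{14(2/3)^7\}^D\|G\|<\|G\|$. The maximum is therefore attained at some $s^*\in[0,2^{-1/2}]$.

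Since $\deg G\le16D$, we have $|G'|\le32D\|G\|$ on $[0,\sqrt3/2]$. The points $\sqrt{m_1/m}$ descend from $1$ to $1/m_1$ in steps of at most $1/(2m_1)$, so one of them is within $1/m_1$ of $s^*$. For that $m$, $|P(m_1/m)|\ge|G(\sqrt{m_1/m})|\ge\|G\|/2\ge|P(0)|/2$.
\end{proof}

Let $M=\lceil\log v\rceil$. In $\mathcal K(m,M,\Lambda)$ the birth rate is $\Lambda n\{1-(n-1)/m\}$, and the recruiter is uniform among current participants. Put $x=M/m$. The likelihood of the timed referral forest, relative to a Yule forest with $M$ roots, is
\[
\ell(x)=\prod_{n=M}^{n_\tau-1}\Big(1-\frac{(n-1)x}M\Big)\exp\Big(\frac{\Lambda x}M\int_0^\tau n_s(n_s-1)\,ds\Big).
\]
For the Yule forest, $n_\tau$ is a sum of $M$ independent geometric variables. So there is $\kappa=\kappa(\Lambda\tau)$ with $\Prob(n_\tau>\kappa M)\le e^{-2M}$, and by domination this also holds for every $m$.

On $\{n_\tau\le\kappa M\}$, the entire function $\ell$ is bounded on the complex unit disc by $(1+\kappa)^{\kappa M}e^{\Lambda\tau\kappa^2M}$. By Cauchy's estimates there is an integer $D$, with $M\le D\le CM$, such that on this event its Taylor polynomial of degree $D-1$ has error at most $e^{-2M}$ for $|x|\le1/2$.

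Set $m_1=64D$. By Lemma~\ref{lem:grid} and the Hahn--Banach theorem, there are real $\gamma_m$, for $m_1\le m\le m_1^3$, with
\[
\sum|\gamma_m|\le2,\qquad\sum\gamma_m=1,\qquad\sum\gamma_mm^{-k}=0\quad(1\le k\le D).
\]
Write $\gamma_m^\pm$ for the positive and negative parts, and let $Z=\sum\gamma_m^+/m=\sum\gamma_m^-/m>0$. The priors $\mu_\pm(m)=\gamma_m^\pm/(mZ)$ give the same moments of $x$ up to order $D-1$. The resulting distributions of one community's data are therefore within total variation $2e^{-2M}\le2v^{-2}$. Their means $\bar m_\pm$ satisfy $\bar m_+-\bar m_-=1/Z\ge2\bar m_+/3$, since $\sum\gamma_m^+\le3/2$.

Choose $C_1$ with $\{m_1^3/(M-1)\}^\alpha\le C_1M^{2\alpha}$, and let $\delta=\min\{1/4,\;A/(2C_1M^{2\alpha})\}$. Draw $J=\lfloor\delta v/(2\bar m_++2)\rfloor$ independent communities from $\mu_+$, or the same number from $\mu_-$. Give their members trait $1$, and add $\lceil v/2\rceil$ isolated seeds with trait $0$. The two data distributions are within total variation $2/v$.

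The total size of the communities has mean at most $\delta v/2$ under both priors. The two means differ by at least $\delta v/4$ for large $v$, while the standard deviation is at most $\sqrt v\,m_1^3=o(\delta v)$. With probability $1-o(1)$ the total size is at most $\delta v$, and then Eq.(\ref{eq:comm}) gives (T2). Both $N/v$ and $H=1-\lceil v/2\rceil/N$ are thus separated by a constant multiple of $\delta$. This proves (b). \hfill$\square$

\subsection{Sufficiency in Theorem~\ref{thm:hubs}}\label{app:suff}

Let $R(p)=\varphi^{-1}(p)$ for $p\ge\varphi(\Lambda)$, and $R(p)=\Lambda$ otherwise. By Tonelli's theorem,
\begin{equation}\label{eq:inverse}
\int_\Lambda^\infty\frac{\varphi(r)}{r^2}\,dr=\int_0^\infty\frac{dp}{R(p)} .
\end{equation}
Call $p\ge\varphi(\Lambda)$ \emph{good} if it is a multiple of $3$ and $R(p)\le p^2$. Since $R$ is monotone and $\sum p^{-2}<\infty$, Eq.(\ref{eq:test}) implies $\sum_{p\text{ good}}1/R(p)=\infty$.

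\paragraph{Truncation.}
For an admissible system let $F(t)=v^{-1}\sum_iY_i\Prob(T_i\le t)$, and let $\widehat F$ be its empirical version. Delete all meetings involving a person with $\Lambda_i>r$. The resulting system satisfies (M4) with bound $r$; call its curve $F_r$.

Run both systems with the same marked meetings. A person's history can differ only if they are reached from a deleted meeting by a possibly empty chain of retained meetings. Deleted meetings occur at total rate at most $N\exp(-e^{\varphi(r)})$. By the Yule comparison in Lemma~\ref{lem:var}, for good $p$ and $r=R(p)$, the expected number of histories that differ by time $t$ is at most
\begin{equation}\label{eq:trunc}
2v\Lambda^{-1}\exp(-e^p+p^2t).
\end{equation}
With Lemma~\ref{lem:var}, this gives for $t\le\tau$
\[
\E|\widehat F(t)-F(t)|\le4\Lambda^{-1}\exp(-e^p+p^2\tau)+\sqrt{3/v}\,e^{p^2\tau}.
\]
Let $v\to\infty$ and then $p\to\infty$. Both curves are monotone, and $F'\le v^{-1}\sum_i\Lambda_i\le\Lambda+1$. It follows that $\sup_{[0,\tau]}|\widehat F-F|\to0$ in probability, uniformly over admissible systems.

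If $f$ depends on $m$ people and $|f|\le1$, the truncated generator maps $f$ to a linear combination of such functions of $m+1$ people, with absolute coefficients summing to at most $2mr$. By induction,
\begin{equation}\label{eq:deriv}
|F_r^{(k)}(t)|\le(2r)^kk!\qquad(t\ge0).
\end{equation}

\paragraph{Propagation of smallness.}
Let $f$ be the difference of two admissible curves, and fix $t^*>\tau$. We claim that for all sufficiently large good $p$, independently of the two systems and of $v$, and for $\tau\le t\le t^*$,
\begin{equation}\label{eq:step}
\sup_{[0,t]}|f|\le\exp(-e^p)\quad\Longrightarrow\quad\sup_{[0,\,t+1/(12R(p))]}|f|\le\exp(-e^{p-3}).
\end{equation}
Put $r=R(p)$ and $h=1/(12r)$, so that $h\le\min\{\tau,1\}$ for large $p$. Let $f_r$ be the difference of the truncated curves. By Eq.(\ref{eq:trunc}), $|f-f_r|\le\exp(-e^p/2)$ on $[0,t^*+1]$ for large $p$. Hence $|f_r|\le2\exp(-e^p/2)$ on $[0,t]$.

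Interpolate $f_r$ at $k+1$ equally spaced points spanning $[t-h,t]$, with $k=\lfloor e^p/8\rfloor$. At any point of $[t,t+h]$ the absolute Lagrange weights sum to at most $(4k)^k/k!\le(4e)^k$. By Eq.(\ref{eq:deriv}) the remainder is at most $2(4rh)^{k+1}=2\cdot3^{-k-1}$. As $\log(4e)<2.4$, on $[t,t+h]$ we obtain
\[
|f|\le2\exp(-e^p/5)+2\exp(-e^p/8)+\exp(-e^p/2)\le\exp(-e^{p-3})
\]
for large $p$. This proves Eq.(\ref{eq:step}).

Given $\varepsilon>0$, choose $t^*$ with $Ae^{-at^*}\le\varepsilon$. Choose $p_0$ so large that Eq.(\ref{eq:step}) applies for good $p\ge p_0$ and $\exp(-e^{p_0-3})\le\varepsilon$. Then choose $p_1$ such that the sum of $1/R(p)$ over good $p\in[p_0,p_1]$ exceeds $12t^*$.

Suppose $\sup_{[0,\tau]}|f|\le\exp(-e^{p_1})$. Apply Eq.(\ref{eq:step}) for these good $p$ in decreasing order until the interval covers $t^*$. This gives $|f(t^*)|\le\varepsilon$, and (T2) then gives $|f(\infty)|\le2\varepsilon$.

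\paragraph{Estimation.}
From a countable dense set of admissible curves, select one whose uniform distance from $\widehat F$ on $[0,\tau]$ is within $1/v$ of the infimum. Report its value at infinity. The selected curve approaches $F$ on $[0,\tau]$ in probability, so the preceding paragraph shows that this estimates $F(\infty)=S/v$ consistently, uniformly over the class. The same procedure with $Y_i\equiv1$ estimates $N/v$. The estimates are bounded, so their mean errors tend to zero, and Eq.(\ref{eq:ratio}) handles $H$. \hfill$\square$

\subsection{Necessity in Theorem~\ref{thm:hubs}}\label{app:nec}

Suppose that the integral converges. For $j\ge0$ put
\[
r_j=\min\{R(j/2),\,\Lambda+j^2\},\qquad\varepsilon_j=\exp(-2^j/r_j),\qquad p_j(t)=(1+e^{-r_jt})^{-1}.
\]
The $r_j$ increase from $\Lambda$ to infinity, and $\sum1/r_j<\infty$ by Eq.(\ref{eq:inverse}).

\paragraph{A combination of logistic curves that is invisible before $\tau$.}
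We construct a probability density $g$ vanishing on $(-\infty,\tau]$, and real functions $\mu_j$, such that
\begin{equation}\label{eq:decomp}
g(t)=\sum_j\int p_j'(t-s)\mu_j(s)\,ds,\qquad|\mu_j(s)|\le C\varepsilon_je^{-(a+1)|s|}.
\end{equation}

Let $k_j=\lceil5\cdot2^j/r_j\rceil$ and $b_j=4e\,2^{-j}$, so that $B=\sum k_jb_j<\infty$. Take independent uniform variables, $k_j$ of them on $[-b_j,b_j]$ for each $j$, and add $\tau+B$ to their sum. The result is at least $\tau$, and its characteristic function is
\[
\hat g(\omega)=e^{i(\tau+B)\omega}\prod_j\Big(\frac{\sin b_j\omega}{b_j\omega}\Big)^{k_j}.
\]
Write $\omega=\xi+iy$ with $|y|\le a+1$. The bound $|\sin z/z|\le e^{|\operatorname{Im}z|}\min\{1,1/|z|\}$ gives $|\hat g|\le C$ throughout this strip, and $|\hat g|\le C\varepsilon_j^5$ when $|\xi|\ge2^{j-2}$. In particular $\hat g$ is integrable, so there is a continuous density $g$.

Let $I_0=[-1,1]$ and $I_j=\{2^{j-1}<|u|\le2^j\}$ for $j\ge1$. Define the entire functions
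\[
\chi_j(\omega)=\pi^{-1/2}\int_{I_j}e^{-(\omega-u)^2}du,\qquad
\hat\mu_j(\omega)=\hat g(\omega)\chi_j(\omega)\frac{\sinh(\pi\omega/r_j)}{\pi\omega/r_j}.
\]
Since $|\sinh z/z|\le e^{|\operatorname{Re}z|}$, in the strip we have
\[
|\hat\mu_j(\omega)|\le C\varepsilon_j^{-\pi}|\hat g(\omega)|\int_{I_j}e^{\pi|\xi-u|/\Lambda-(\xi-u)^2}du .
\]
For $j\ge1$ and $u\in I_j$, either $|\xi|\ge2^{j-2}$ or $|\xi-u|\ge2^{j-2}$. Using $\Lambda\le r_j\le\Lambda+j^2$, and enlarging $C$ to cover $j=0$, we get
\[
\int|\hat\mu_j(\xi+iy)|\,d\xi\le C2^j\varepsilon_j^{-\pi}\big(\varepsilon_j^5+e^{-4^j/32}\big)\le C'\varepsilon_j .
\]
The inverse Fourier transform $\mu_j$ is real by symmetry. Shifting its contour to $y=\pm(a+1)$ gives the bound in Eq.(\ref{eq:decomp}). The logistic density $p_j'$ has characteristic function $(\pi\omega/r_j)/\sinh(\pi\omega/r_j)$, and $\sum_j\chi_j=1$ on the real line. This gives the identity in Eq.(\ref{eq:decomp}).

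Now change variables to the initial fraction $x=p_j(-s)$. Then $p_j(t-s)$ becomes
\[
P_j(t,x)=\frac{xe^{r_jt}}{1-x+xe^{r_jt}} .
\]
Let $\nu_j^\pm$ be the images on $(0,1)$ of the measures $\mu_j^\pm(s)\,ds$. Since $x^{-a/r_j}\le2e^{a|s|}$ and $\int_0^\infty g=1$, Eq.(\ref{eq:decomp}) yields
\begin{equation}\label{eq:nu}
\int x^{-a/r_j}d\nu_j^\pm\le C\varepsilon_j,\qquad\sum_j\int(1-x)\,d(\nu_j^+-\nu_j^-)=1 .
\end{equation}
It also shows that $f(t)=\sum_j\int\partial_tP_j(t,x)\,d\nu_j^\pm$ is the same for both signs when $0\le t\le\tau$.

\paragraph{Two populations.}
Fix a small $\theta>0$; the constants below do not depend on it. For each sign build a system as follows.

Keep the levels $j\le\lceil2\log_2\log v\rceil$. For these, $e^{Cr_j}=v^{o(1)}$ for any fixed $C$, while the omitted levels have $\sum r_j\varepsilon_j=o(1/v)$. Cut $(0,1)$ into $\lceil v^{1/3}\rceil$ equal bins. For each retained level and each bin of $\nu_j^\pm$-mass $w$ and barycenter $x$, create the community
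\[
\mathcal K(m,\lceil mx\rceil+1,r_j),\qquad m=\lfloor\theta vw\rfloor,
\]
omitting it if $m=0$. There are at most $v^{1/3+o(1)}$ communities, and level $j$ contains at most $C\theta v\varepsilon_j$ people.

Add isolated seeds to bring the total number of seeds to $\lceil v/2\rceil$. Add also a Poisson number, with mean $v/8$, of isolated people who enroll by themselves at rate $\Lambda$. Seeds have trait $0$ and all others have trait $1$, so the traits add no information. This defines two priors.

When the Poisson number is at most $v/4$ and $\theta$ is small, the system is admissible. Indeed, $v/2\le N\le v$. By Eq.(\ref{eq:comm}), Jensen's inequality in each bin, and Eq.(\ref{eq:nu}), we have $\E(N-n_t)\le(1/4+C\theta)ve^{-at}$, which gives (T2). For (T3), let $r\ge\Lambda$ and let $j_0$ be the first index with $r_{j_0}>r$. Then $\varphi(r)<j_0/2$, and the left side of (T3) is at most
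\[
C\theta\sum_{j\ge j_0}r_j\varepsilon_j\le C'\theta\exp(-e^{j_0/2})\le\exp(-e^{\varphi(r)}).
\]
The first inequality uses $e^{1/2}<2$ and $r_j\le\Lambda+j^2$.

By Eq.(\ref{eq:nu}), $N/v$ converges in probability under the two priors to limits that differ by $\theta$. The limits of $H=1-\lceil v/2\rceil/N$ therefore differ as well.

\paragraph{The data cannot separate them.}
In one community of level $j$, put $V_t=(n_t-1)/m$. Its enrollment intensity is $r_jm(V_t+1/m)(1-V_t)$, and Lemma~\ref{lem:var} gives $\Var V_t\le6e^{2r_j\tau}/m$ for $t\le\tau$. Thus $\E V_t$ solves the logistic equation $y'=r_jy(1-y)$ up to an error of at most $7r_je^{2r_j\tau}/m$, and starts within $1/m$ of $x$. By Gronwall's inequality, the mean intensity differs from $m\,\partial_tP_j(t,x)$ by at most $v^{o(1)}$. The intensity is a $2r_jm$-Lipschitz function of $V_t$, so its variance is at most $24r_j^2e^{2r_j\tau}m$.

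Let $\lambda_t$ be the total intensity of the communities. Since $|\partial_x^2\partial_tP_j|\le v^{o(1)}$, replacing each bin by its barycenter changes the total by at most $v\cdot v^{-2/3+o(1)}$. Rounding, the errors just described, and the omitted levels contribute at most $v^{1/3+o(1)}$ in all. The communities are independent and $\sum_jr_j^2e^{2r_j\tau}\varepsilon_j<\infty$. Hence, for both signs and uniformly in $t\le\tau$,
\begin{equation}\label{eq:mse}
\E\{\lambda_t-\theta vf(t)\}^2\le C\theta v+o(v).
\end{equation}

Under either prior, the isolated enrollments form an independent Poisson process of intensity $q_t=(v/8)\Lambda e^{-\Lambda t}$. Let $\Pi$ be the law of the Poisson process with intensity $\bar q_t=q_t+\theta vf(t)$. By the innovation theorem \citep[Ch.~II]{ABGK}, the observed process has intensity $\tilde q_t=q_t+\E(\lambda_t\mid\text{observed past})$ in its own filtration. By the counting-process likelihood formula in the same chapter, its Kullback--Leibler divergence from $\Pi$ is
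\[
\E\int_0^\tau\Big(\tilde q_t\log\frac{\tilde q_t}{\bar q_t}-\tilde q_t+\bar q_t\Big)dt
\le\int_0^\tau\frac{\E(\tilde q_t-\bar q_t)^2}{\bar q_t}\,dt\le C\theta+o(1).
\]
The last step uses Jensen's inequality and Eq.(\ref{eq:mse}). For a sufficiently small fixed $\theta$, Pinsker's inequality puts both data distributions within total variation $1/4$ of $\Pi$ for large $v$. The method of two priors now bounds both minimax risks away from zero. \hfill$\square$

\end{document}
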